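\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Sharp Conditions for Composing Interfering Control Barrier Functions Under Convex Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when separately designed Control Barrier Functions (CBFs) admit a common input in a compact convex control set. Breeden and Panagou guarantee such an input if the CBFs are designed for a subset with the quadrant extension property and no two of their input gradients form an obtuse angle. We replace the angle hypothesis by any finite bound on an interference factor. This factor equals one in their case, and is finite exactly when the nonzero gradients lie in an open half-space. For an origin-symmetric control set, dividing the design set by the bound ensures joint feasibility for any number of CBFs and inputs. With two or more inputs, no smaller divisor works in general. For prescribed pairwise angle bounds that meet a definiteness condition, we also give a necessary and sufficient condition on the design sets. The results are applied to orientation control with two overlapping keep-out cones.
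\end{abstract}

\section{Introduction}

A Control Barrier Function (CBF) converts a constraint on the state into an affine inequality on the input \cite{ames}. With several constraints, one usually designs a CBF for each and imposes all the inequalities in a Quadratic Program (QP). Since the inequalities draw on the same bounded input, the QP can be infeasible even though every CBF is valid alone.

One response is to test the CBFs after they have been designed. This can be done by grid refinement \cite{tan}, by propagating feasibility from the vertices of a polytope \cite{vertices}, or at a given state by an exact support-function certificate \cite{sah,yang}. Another response is to exploit structure, such as linear dynamics \cite{linear}, box constraints \cite{cohen,spiller}, or position constraints with linear boundaries \cite{alyaseen}. The tests require the finished CBFs, and the constructions are tied to their problem classes.

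The work closest to ours is that of Breeden and Panagou \cite{bp}, who proposed to hold back some control authority in advance. Each CBF is designed, by any method, for a subset $\cU'$ of the control set $\cU$ that has the \emph{quadrant extension property} (QEP). Their theorem for general CBFs \cite[Thm.~2]{bp} then gives joint feasibility, provided that the CBFs are \emph{non-interfering}, meaning that their input gradients have pairwise nonnegative inner products. This already fails for a double integrator in an acute corner. For such cases, \cite{bp} adds further CBFs by a numerical search whose convergence is not guaranteed.

Relative to these works, we make three contributions, all for compact convex $\cU$. First, we extend \cite[Thm.~2]{bp} to CBFs whose \emph{interference factor} has any finite bound $c$ (Theorem~\ref{thm:main}). The case $c=1$ is their theorem, and if $\cU=-\cU$, it suffices to design the CBFs for $c^{-1}\cU'$. Second, we show that this divisor is optimal in the worst case over control sets when there are at least two inputs, and that no divisor works in general when the factor is infinite. For each fixed family of gradients, we determine the best such divisor to within a ratio of $2.26$ (Theorem~\ref{thm:sharp}). Third, given pairwise angle bounds that meet a definiteness condition, we characterize all design sets that guarantee joint feasibility (Theorem~\ref{thm:exact}). In particular, the QEP is necessary in \cite[Thm.~2]{bp} once there are as many CBFs as inputs. As in \cite{bp}, these theorems concern feasibility at each state. Viability follows under the further conditions of Proposition~\ref{prop:qp}.

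\section{Preliminaries}

\subsection{Notations}

Let $[M]=\{1,\dots,M\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\ones$ be the vector of ones. Inequalities and absolute values of vectors are entrywise. We write $Y'\succeq Y$ if $Y'-Y$ is symmetric positive semidefinite, and $R_J$ for the principal submatrix of $R$ indexed by $J$. The Gram matrix of vectors $y_k$ has entries $y_i\cdot y_j$. Sums and differences of sets are elementwise, so $\cV-\cV=\{v-v'\mid v,v'\in\cV\}$. The support function of a nonempty compact convex set $\cV$ is $\sigma_\cV(y)=\max_{u\in\cV}y\cdot u$.

\subsection{Model}

Consider the system
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\reals^n,\quad u\in\cU\subset\reals^m, \label{eq:model}
\end{equation}
where $f,g$ are locally Lipschitz and $\cU$ is compact and convex with $0\in\cU$. This includes the second-order model of \cite{bp}. The systems that we use to prove sharpness all belong to that smaller class.

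\subsection{Safety Definitions}

Let $\cS\subseteq\reals^n$ be the safe set. A subset of $\cS$ is a \emph{viability domain} if, from each of its points, some measurable input with values in $\cU$ keeps the state in the subset for all time. The next two definitions follow \cite{bp}.

\begin{definition}
Let $\mathcal{Y}\subseteq\cU$. A $C^1$ function $h$ is a \emph{CBF for $(\cS,\mathcal{Y})$} if there is a class-$\mathcal{K}$ function $\alpha$ such that, at each $x\in\cS$ with $h(x)\le0$, some $u\in\mathcal{Y}$ gives $\dot h(x,u)\le\alpha(-h(x))$.
\end{definition}

\begin{definition}\label{def:qep}
A nonempty set $\cU'\subseteq\cV$ has the \emph{QEP with respect to $\cV$} if
\begin{equation}
\textstyle\sum_{k\in[m]}(e_k\cdot w_k)\,e_k\in\cV \label{eq:qep}
\end{equation}
for every orthonormal basis $\{e_k\}$ of $\reals^m$ and all $w_1,\dots,w_m\in\cU'$.
\end{definition}

The point in \eqref{eq:qep} is where the orthogonal hyperplanes $\{u\mid e_k\cdot u=e_k\cdot w_k\}$ meet. For example, a diameter $[-e,e]$ of the unit ball has the QEP with respect to that ball, because $\sum_k(e_k\cdot w_k)^2\le\sum_k(e_k\cdot e)^2=1$.

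Given CBFs $\{h_k\}_{k\in[M]}$ with their functions $\alpha_k$, put $\cH_k=\{x\mid h_k(x)\le0\}$ and $\cA=\cS\cap\bigcap_k\cH_k$. The $k$th CBF condition is $A_k(x)u\le b_k(x)$, where
\begin{equation}
A_k=\nabla h_k\,g,\qquad b_k=\alpha_k(-h_k)-\nabla h_k\,f.
\end{equation}
We call the row $A_k$ the \emph{input gradient}, and stack these data into a matrix $A$ and a vector $b$. The CBFs are \emph{jointly feasible} if $A(x)u\le b(x)$ has a solution $u\in\cU$ at every $x\in\cA$. The matrix $A$ is \emph{non-interfering} if $A_i\cdot A_j\ge0$ for all $i,j$.

\subsection{Prior Result and Motivating Example}

In these terms, \cite[Thm.~2]{bp} states that CBFs for $(\cS,\cU')$ are jointly feasible if $\cU'$ has the QEP with respect to $\cU$ and $A(x)$ is non-interfering on $\cS$. The following example, adapted from \cite{bp}, shows the limits of the last hypothesis.

\begin{example}\label{ex:wedge}
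Let $\ddot q=u\in\cU=[-1,1]^2$, with constraints $\kappa_1=q_1+\gamma q_2\le0$ and $\kappa_2=q_1-\gamma q_2\le0$. Use the standard braking-distance functions
\begin{equation}
h_i=\kappa_i+\max\{0,\dot\kappa_i\}^2/(2\beta),\qquad \beta>0. \label{eq:brake}
\end{equation}
Since $\ddot\kappa_i\le-\beta$ implies $\dot h_i\le0$, each $h_i$ is a CBF for $(\cS,\cU)$ if $\beta\le1+\gamma$. At a state where both $h_i$ vanish and both $\dot\kappa_i$ are positive, the two conditions sum to $u_1\le-\beta$. Joint feasibility therefore requires $\beta\le1$. The input gradients there are positive multiples of $(1,\pm\gamma)$, so \cite[Thm.~2]{bp} does not apply for any $\gamma>1$, however small $\beta$ is.
\end{example}

\begin{problem}
Given a bound on the interference between the input gradients, determine the subsets of $\cU$ for which separately designed CBFs are always jointly feasible.
\end{problem}

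\section{Methodology}

Section~\ref{sec:main} gives a rule that reuses any set with the QEP, and Section~\ref{sec:sharp} shows that the rule is sharp. Section~\ref{sec:exact} gives the exact condition under pairwise bounds. Section~\ref{sec:qp} restricts the hypotheses to the active CBFs.

\subsection{When the Interference Factor is Bounded}\label{sec:main}

\begin{definition}
The \emph{interference factor} $\chi(A)$ is the smallest $c\ge1$ such that
\begin{equation}
\sum_{i,j}\lambda_i\lambda_j|A_i\cdot A_j|\le c^2\Big\|\sum_k\lambda_kA_k\Big\|^2\quad\forall\lambda\ge0, \label{eq:chi}
\end{equation}
or $\infty$ if there is none. The matrix $A$ is \emph{pointed} if $\lambda\ge0$ and $\sum_k\lambda_kA_k=0$ imply $\lambda_kA_k=0$ for all $k$.
\end{definition}

By Gordan's theorem, $A$ is pointed exactly when its nonzero rows lie in an open half-space bounded by a hyperplane through the origin.

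\begin{definition}\label{def:R}
Let $R=(\rho_{ij})$ be a symmetric $M\times M$ matrix with nonnegative entries and zero diagonal. The matrix $A$ is \emph{$R$-bounded} if $A_i\cdot A_j\ge-\rho_{ij}\|A_i\|\|A_j\|$ for all $i\ne j$.
\end{definition}

Only upper bounds on $\chi$ will be needed, and the first lemma supplies two that are easy to compute.

\begin{lemma}\label{lem:chi}
The interference factor has these properties.
\begin{enumerate}
\item $\chi(A)=1$ if and only if $A$ is non-interfering.
\item $\chi(A)<\infty$ if and only if $A$ is pointed. If $A\ne0$ is pointed, then $\chi(A)\le1/d$, where $d$ is the distance from $0$ to the convex hull of the normalized nonzero rows.
\item If $A$ is $R$-bounded and $R$ has largest eigenvalue $\varrho<1$, then $\chi(A)^2\le(1+\varrho)/(1-\varrho)$. Equality holds for two unit rows with inner product $-\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
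We may delete the zero rows and normalize the others. Put $y=\sum_k\lambda_kA_k$ and $N=\sum_{i,j}\lambda_i\lambda_j\max\{0,-A_i\cdot A_j\}$. The left side of \eqref{eq:chi} equals $\|y\|^2+2N$, which gives 1. It also lies between $\|\lambda\|^2$ and $(\ones\cdot\lambda)^2$. Since $\|y\|\ge d\,(\ones\cdot\lambda)$, and $d>0$ exactly when $A$ is pointed, this gives 2. For 3, use $N\le\varrho\|\lambda\|^2$ and $\|y\|^2\ge\|\lambda\|^2-N\ge(1-\varrho)\|\lambda\|^2$. For the stated pair, $\lambda=(1,1)$ gives equality.
\end{proof}

The next lemma is the usual separation argument. Similar certificates, and a similar reduction of their support, appear in \cite{sah}; see also \cite{yang}.

\begin{lemma}\label{lem:reduce}
Let $A$ be pointed, let $A_kw_k\le b_k$ for all $k\in[M]$, and let $\cW$ be nonempty, compact and convex. Suppose that
\begin{equation}
\textstyle\sum_{k\in J}y_k\cdot w_k\le\sigma_\cW\big(\sum_{k\in J}y_k\big) \label{eq:dual}
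\end{equation}
for every nonempty linearly independent family $\{y_k\}_{k\in J}$ of the form $y_k=-\lambda_kA_k\tp$ with $\lambda_k>0$. Then $Au\le b$ has a solution in $\cW$.
\end{lemma}
\begin{proof}
Suppose not. Separating the compact convex set $A\cW-b$ from the nonpositive orthant gives $\lambda\ge0$ and $\epsilon>0$ with
\begin{equation}
\lambda\cdot(Au-b)\ge\epsilon\quad\forall u\in\cW. \label{eq:separate}
\end{equation}
With $y=-\sum_k\lambda_kA_k\tp$, this implies $-\sum_k\lambda_kA_kw_k>\sigma_\cW(y)$. Zero rows contribute to neither side, so delete them. The polyhedron $\{\lambda'\ge0\mid-\sum_k\lambda'_kA_k\tp=y\}$ contains $\lambda$, and is bounded because $A$ is pointed. Hence the strict inequality also holds at one of its vertices. The support of a vertex indexes linearly independent rows. This support is nonempty, since otherwise the inequality reads $0>0$. This contradicts \eqref{eq:dual}.
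\end{proof}

Our strategy for proving \eqref{eq:dual} is to replace the $y_k$ by more convenient vectors with the same sum, without lowering the left side. The following lemma allows this within $\reals^m$.

\begin{lemma}\label{lem:gram}
Let $\ell\le m$, and let $y_k,w_k\in\reals^m$ for $k\in[\ell]$. Let $Y$ be the Gram matrix of $\{y_k\}$. If $Y'\succeq Y$ and $Y'\ones=Y\ones$, then there are $y'_k\in\reals^m$ with Gram matrix $Y'$ such that
\[
\textstyle\sum_ky'_k=\sum_ky_k,\qquad \sum_ky'_k\cdot w_k\ge\sum_ky_k\cdot w_k .
\]
\end{lemma}
\begin{proof}
Let $X$ have columns $y_k$, and put $y=X\ones$. Since $\ell\le m$, there is $Z\in\reals^{m\times\ell}$ with $Z\tp Z=Y'$. We have $\|Z\ones\|=\|y\|$, so after an orthogonal transformation $Z\ones=y$. Since $\|Xt\|\le\|Zt\|$ for all $t$, there is a linear contraction $T$ of $\reals^m$ with $TZ=X$ (take $T=0$ on the orthogonal complement of the range of $Z$).

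Then $Ty=y$, and $\|T\tp y-y\|^2\le2\|y\|^2-2y\cdot Ty=0$. Thus $T$ maps $y^\perp$ into itself. The singular values of this restriction lie in $[0,1]$, so their vector is a convex combination of sign vectors. Consequently, $T$ is a convex combination of orthogonal matrices $O$ with $Oy=y$. By linearity, for at least one such $O$, the columns of $OZ$ satisfy the required inequality. They also have Gram matrix $Y'$ and sum $y$.
\end{proof}

In Lemmas~\ref{lem:qep}--\ref{lem:main}, $\cU'$ has the QEP with respect to a compact convex set $\cV$. We write $\sigma=\sigma_\cV$ and $\Delta(y)=\sigma(y)+\sigma(-y)$. For $c\ge1$, define
\begin{equation}
\cV_c=\cV+\tfrac{c-1}{2}(\cV-\cV). \label{eq:Vc}
\end{equation}
This set has support function $\sigma+\frac{c-1}{2}\Delta$. Note that $\cV_1=\cV$, and that $\cV_c=c\cV$ if $\cV=-\cV$.

\begin{lemma}\label{lem:qep}
Let $\ell\le m$ and $w_1,\dots,w_\ell\in\cU'$.
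\begin{enumerate}
\item If $y_1,\dots,y_\ell$ are pairwise orthogonal with sum $y$, then $\sum_ky_k\cdot w_k\le\sigma(y)$.
\item Let $\|y\|=1$, and let $z_1,\dots,z_\ell\in y^\perp$ have sum zero. Suppose that $\nu\ge0$, $\ones\cdot\nu=1$, and $\|\sum_kt_kz_k\|^2\le\sum_k\nu_kt_k^2$ for all $t\in\reals^\ell$. Then $\sum_kz_k\cdot w_k\le\Delta(y)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, extend the directions of the nonzero $y_k$ to an orthonormal basis, and assign arbitrary points of $\cU'$ to the added basis vectors. The point $p\in\cV$ in \eqref{eq:qep} satisfies $y\cdot p=\sum_ky_k\cdot w_k$.

For 2, fix either sign and put $y_k=z_k\pm\nu_ky$. These vectors have sum $\pm y$, so their Gram matrix satisfies $Y\ones=\nu$. With $\bar t=\nu\cdot t$,
\begin{align*}
t\tp Yt&=\textstyle\|\sum_k(t_k-\bar t)z_k\|^2+\bar t^{\,2}\\
&\le\textstyle\sum_k\nu_k(t_k-\bar t)^2+\bar t^{\,2}=\sum_k\nu_kt_k^2 .
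\end{align*}
Lemma~\ref{lem:gram} with $Y'=\diag(\nu)$, followed by part 1, gives $\sum_k(z_k\pm\nu_ky)\cdot w_k\le\sigma(\pm y)$. Now add the two inequalities.
\end{proof}

The central step passes from orthogonal to oblique decompositions of $y$.

\begin{lemma}\label{lem:oblique}
Let $S$ be symmetric with eigenvalues in $[1,c]$. Let $\{e_k\}_{k\in[m]}$ be an orthonormal basis, $P_k=e_ke_k\tp$, and $w_k\in\cU'$. Then for all $y\in\reals^m$,
\begin{equation}
\textstyle\sum_kw_k\cdot SP_kS^{-1}y\le\sigma(y)+\frac{c-1}{2}\Delta(y). \label{eq:oblique}
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity, assume $\|y\|=1$. Fix an orthonormal eigenbasis of $S$. As a function of one of the $m$ eigenvalues $s\ne0$, the left side has the form $C_0+C_1s+C_2/s$. The function $C_1s+C_2/s$ is odd, and its square is convex on $[1,c]$. Hence $s$ can be moved into $\{\pm1,\pm c\}$ without lowering the left side. Do this for each eigenvalue in turn. The result is $S_0O$, where $S_0$ is symmetric with eigenvalues in $\{1,c\}$ and $O$ is orthogonal. Replacing $e_k$ by $Oe_k$ removes $O$.

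We may therefore assume $S=c_+I+c_-F$, where $c_\pm=(c\pm1)/2$ and $F=F\tp=F^{-1}$. Then $cS^{-1}=c_+I-c_-F$, so
\begin{equation}
c\,SP_kS^{-1}y=c_+^2P_ky-c_-^2FP_kFy+2c_+c_-z_k, \label{eq:split}
\end{equation}
where $z_k=\frac12(FP_k-P_kF)y$. The vectors $P_ky$ are orthogonal with sum $y$, and the vectors $-FP_kFy$ are orthogonal with sum $-y$. The $z_k$ have sum zero, and lie in $y^\perp$ because $FP_k-P_kF$ is skew-symmetric. Moreover,
\begin{align*}
\textstyle\|\sum_kt_kz_k\|^2&\le\textstyle\frac12\|\sum_kt_kP_ky\|^2+\frac12\|\sum_kt_kP_kFy\|^2\\
&=\textstyle\sum_k\nu_kt_k^2,
\end{align*}
where the numbers $\nu_k=\frac12(\|P_ky\|^2+\|P_kFy\|^2)$ sum to one. Apply Lemma~\ref{lem:qep} to the three terms of \eqref{eq:split}. It shows that $c$ times the left side of \eqref{eq:oblique} is at most
\[
c_+^2\sigma(y)+c_-^2\sigma(-y)+c_+c_-\Delta(y).
\]
Since $c_++c_-=c$ and $c_+-c_-=1$, this equals $c\,(\sigma(y)+c_-\Delta(y))$.
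\end{proof}

The rows of $A$ can be badly conditioned even when $\chi(A)=1$, so Lemma~\ref{lem:oblique} does not suffice by itself. We first use Lemma~\ref{lem:gram} to remove all positive inner products between distinct vectors.

\begin{lemma}\label{lem:main}
Let $\chi(A)\le c<\infty$. If for each $k\in[M]$ some $w_k\in\cU'$ satisfies $A_kw_k\le b_k$, then $Au\le b$ has a solution in $\cV_c$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:chi} and~\ref{lem:reduce}, it suffices to prove \eqref{eq:dual} for $\cW=\cV_c$. Relabel so that $J=[\ell]$, where $\ell\le m$. Let $y$ be the sum of the $y_k$ and $Y$ their Gram matrix. Split $Y=Y^+-Y^-$ into its entrywise positive and negative parts, and put
\[
D=\diag(Y^+\ones),\qquad Y'=D-Y^- .
\]
The diagonal of $D$ is positive. The matrix $Y'-Y=D-Y^+$ annihilates $\ones$, and its quadratic form is $\frac12\sum_{i,j}Y^+_{ij}(t_i-t_j)^2\ge0$. Thus Lemma~\ref{lem:gram} applies and yields vectors $y'_k$.

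Put $\varrho=(c^2-1)/(c^2+1)$. For $t\in\reals^\ell$, inequality \eqref{eq:chi} with weights $\lambda_k|t_k|$ reads
\[
|t|\tp(Y^++Y^-)|t|\le c^2\,|t|\tp(Y^+-Y^-)|t|.
\]
Rearranging and using $D\succeq Y^+$, we get
\[
|t\tp Y^-t|\le|t|\tp Y^-|t|\le\varrho\,|t|\tp Y^+|t|\le\varrho\,t\tp Dt .
\]
Hence $(1-\varrho)D\preceq Y'\preceq(1+\varrho)D=c^2(1-\varrho)D$.

Let $d_k=\sqrt{(1-\varrho)D_{kk}}$. The matrix with columns $y'_k/d_k$ then has all $\ell$ singular values in $[1,c]$. Its polar decomposition gives $y'_k=d_kSe_k$, where $e_1,\dots,e_\ell$ are orthonormal and $S$ is symmetric with eigenvalues in $[1,c]$. Here $S$ is taken to be the identity on the orthogonal complement of the span of the $y'_k$.

Complete $\{e_k\}$ to an orthonormal basis, and assign arbitrary points of $\cU'$ to the added vectors. Since $S^{-1}y=\sum_{k\le\ell}d_ke_k$, the vector $SP_kS^{-1}y$ equals $y'_k$ for $k\le\ell$ and zero for $k>\ell$. Lemma~\ref{lem:oblique} now gives $\sum_ky_k\cdot w_k\le\sum_ky'_k\cdot w_k\le\sigma_{\cV_c}(y)$.
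\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $1\le c<\infty$, and suppose that $\chi(A(x))\le c$ for all $x\in\cA$. The functions $\{h_k\}_{k\in[M]}$ are jointly feasible in each of the following cases.
\begin{enumerate}
\item Each $h_k$ is a CBF for $(\cS,\cU')$, where $\cU'$ has the QEP with respect to a compact convex set $\cV$ with $\cV_c\subseteq\cU$.
\item $\cU=-\cU$, and each $h_k$ is a CBF for $(\cS,c^{-1}\cU')$, where $\cU'$ has the QEP with respect to $\cU$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case 1, at each $x\in\cA$, every inequality $A_k(x)u\le b_k(x)$ has a solution in $\cU'$. Lemma~\ref{lem:main} gives a common solution in $\cV_c\subseteq\cU$. In case 2, the set $c^{-1}\cU'$ has the QEP with respect to $\cV=c^{-1}\cU$, and $\cV_c=\cU$, so case 1 applies.
\end{proof}

Case 1 with $c=1$ and $\cV=\cU$ is \cite[Thm.~2]{bp}. The additional reduction needed for $c>1$ does not depend on $m$ or $M$.

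\begin{example}
In Example~\ref{ex:wedge} with $\gamma>1$, Lemma~\ref{lem:chi} with $\varrho=(\gamma^2-1)/(\gamma^2+1)$ gives $\chi\le\gamma$. This bound is known before $\beta$ is chosen. The segment $\cU'=\{0\}\times[-1,1]$ has the QEP with respect to the unit disk, and hence with respect to $\cU$. The functions \eqref{eq:brake} with $\beta=1$ are CBFs for $(\cS,\gamma^{-1}\cU')$. Theorem~\ref{thm:main} thus certifies $\beta=1$, the largest feasible value, without the third CBF that \cite{bp} adds for this geometry.
\end{example}

\begin{remark}
The proof of \cite[Lemma~7]{bp} uses the claim that at most $m$ non-interfering inequalities can be non-redundant. This fails for $m=3$: with $b=0$, the rows $(\pm1,0,1)$ and $(0,\pm1,1)$ define a cone with four facets. Our argument does not use that claim, and Lemma~\ref{lem:main} with $c=1$ confirms that the statement of their lemma is correct.
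\end{remark}

\begin{remark}
A companion result \cite[Thm.~1]{bp} treats CBFs whose conditions can be met by nonpositive multiples of $A_k\tp$, using an \emph{orthogonal extension property} in place of the QEP. That property alone tolerates no interference. It holds for $\cU'=[-1,1]\times\{0\}$ with respect to $\cU=2\cU'$. For any $\delta,\epsilon>0$, the inequalities $-u_1\le-\delta$ and $\epsilon u_1+u_2\le0$ have the solutions $(\delta,0)$ and $0$, which are of the required form and lie in $\delta\cU'$. They have no common solution in $\cU$, although $\chi\to1$ as $\epsilon\to0$.
\end{remark}

\subsection{When the Design Set is Too Large}\label{sec:sharp}

We first note that every conflict between affine inequalities occurs in a second-order system, in a form that no tuning or additional CBF can repair.

\begin{lemma}\label{lem:realize}
Suppose that $A_ku\le b_k$ has a solution in $\cU_k\subseteq\cU$ for each $k$, but $Au\le b$ has none in $\cU$. Consider $\dot q=v$, $\dot v=Au-b$ with $q,v\in\reals^M$ and $\cS=\{(q,v)\mid v\le0\}$. Then $h_k=v_k$ is a CBF for $(\cS,\cU_k)$ with input gradient $A_k$. These CBFs are not jointly feasible, and every trajectory leaves $\cS$ in finite time.
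\end{lemma}
\begin{proof}
The individual solutions give $\dot h_k\le0$ everywhere. At $v=0$, the CBF conditions are exactly $Au\le b$. Finally, \eqref{eq:separate} with $\cW=\cU$ gives $\lambda\cdot\dot v\ge\epsilon$ for every input, whereas $\lambda\cdot v\le0$ on $\cS$.
\end{proof}

Fix a matrix $A$. Call $c\ge1$ a \emph{valid divisor} for $A$ if the following holds for every compact convex $\cU=-\cU$, every $\cU'$ with the QEP with respect to $\cU$, and every $b$: if each inequality $A_ku\le b_k$ has a solution in $c^{-1}\cU'$, then $Au\le b$ has a solution in $\cU$. Let $\chi^\star(A)$ be the infimum of the valid divisors. Let $\chi_0(A)$ be the smallest $c\ge1$ such that
\[
\textstyle\|\sum_ks_k\lambda_kA_k\|\le c\,\|\sum_k\lambda_kA_k\|
\]
for all $\lambda\ge0$ and $s\in\{\pm1\}^M$. Either quantity is $\infty$ if no such $c$ exists.

\begin{theorem}\label{thm:sharp}
For every matrix $A$,
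\begin{equation}
\chi_0\le\chi^\star\le\min\big\{\chi,\ (1+\sqrt{\pi/2})\,\chi_0\big\}. \label{eq:sharp}
\end{equation}
In particular, a valid divisor exists if and only if $A$ is pointed. Moreover, $\chi^\star=\chi$ whenever changing the signs of some rows makes $A$ non-interfering, as is always possible for $M=2$.
\end{theorem}
\begin{proof}
Let $1\le c<\chi_0$. Choose $\lambda,s$ such that $y=-\sum_k\lambda_kA_k\tp$ and $z=-\sum_ks_k\lambda_kA_k\tp$ satisfy $\|z\|>c\|y\|$. Let $\cU$ be the unit ball, $e=z/\|z\|$, and $\cU'=[-e,e]$. Put $w_k=s_ke/c$ and $b_k=A_kw_k$. Any solution of $Au\le b$ has $y\cdot u\ge\|z\|/c>\|y\|$, so it lies outside $\cU$. Thus $\chi_0\le\chi^\star$. The bound $\chi^\star\le\chi$ follows from Lemma~\ref{lem:main}.

If $A$ is not pointed, then changing the sign of one nonzero term in a vanishing combination shows $\chi_0=\infty$. So for the remaining bound, assume $A$ is pointed. After rescaling, it suffices to prove \eqref{eq:dual} for $w_k\in\cU'$ and $\cW=(1+\sqrt{\pi/2})\chi_0\,\cU$. Normalize so that $y=\sum_ky_k$ has unit norm. The Gram matrix $Y$ then satisfies $s\tp Ys\le\chi_0^2$ for all sign vectors $s$. Nesterov's theorem \cite{nesterov} states that for $Y\succeq0$,
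\[
\max\{\tr(YZ)\mid Z\succeq0,\ Z_{kk}=1\ \forall k\}\le\tfrac{\pi}{2}\max_ss\tp Ys .
\]
The left side is strictly feasible at $Z=I$. Semidefinite duality therefore gives a diagonal $D\succeq Y$ with $\tau=\sqrt{\tr D}\le\sqrt{\pi/2}\,\chi_0$.

Write $y_k=p_ky+\tau z_k$ with $z_k\in y^\perp$. Part 2 of Lemma~\ref{lem:qep}, with $\nu_k=D_{kk}/\tau^2$, gives $\sum_kz_k\cdot w_k\le\sigma_\cU(y)$. For suitable signs, $\sum_k|p_k|=y\cdot\sum_ks_ky_k\le\chi_0$. Since also $|y\cdot w_k|\le\sigma_\cU(y)$, we obtain $\sum_ky_k\cdot w_k\le(\chi_0+\tau)\sigma_\cU(y)$. This proves \eqref{eq:sharp}.

Finally, if $s_is_jA_i\cdot A_j\ge0$ for all $i,j$, then the left side of \eqref{eq:chi} equals $\|\sum_ks_k\lambda_kA_k\|^2$. Hence $\chi\le\chi_0$, and the three quantities coincide.
\end{proof}

For $m\ge2$, every $c\ge1$ is the interference factor of some pair of rows, by Lemma~\ref{lem:chi}. Theorem~\ref{thm:sharp} and Lemma~\ref{lem:realize} thus show that the divisor in case 2 of Theorem~\ref{thm:main} cannot be lowered for any $c>1$.

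\subsection{When Pairwise Bounds are Known}\label{sec:exact}

The sharpness above is a worst case over control sets. For a particular $\cU$ and particular bounds $R$ as in Definition~\ref{def:R}, larger design sets may work. We now characterize them, allowing a different set for each CBF. Call $R$ \emph{admissible} if $I-R_J$ is positive definite whenever $1\le|J|\le m+1$.

\begin{definition}\label{def:aep}
Nonempty sets $\cU_1,\dots,\cU_M\subseteq\cU$ have the \emph{$R$-angular extension property ($R$-AEP)} if the following holds for every $J\subseteq[M]$ with $1\le|J|\le m$. For all vectors $\{a_k\}_{k\in J}$ in $\reals^m$ with Gram matrix $I-R_J$, and all $w_k\in\cU_k$, some $u\in\cU$ satisfies
\begin{equation}
a_k\cdot u=a_k\cdot w_k\quad\forall k\in J. \label{eq:aep}
\end{equation}
\end{definition}

That is, one tests at most $m$ hyperplanes at a time, and only at the extreme angles allowed by $R$.

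\begin{lemma}\label{lem:aep}
Let $R$ be admissible, let $\{\cU_k\}$ have the $R$-AEP, and let $A$ be $R$-bounded. If for each $k$ some $w_k\in\cU_k$ satisfies $A_kw_k\le b_k$, then $Au\le b$ has a solution in $\cU$.
\end{lemma}
\begin{proof}
If $A$ were not pointed, Carath\'eodory's theorem would give a vanishing convex combination of at most $m+1$ normalized nonzero rows. But the squared norm of such a combination, with weights $\lambda$ and indices $J$, is at least $\lambda\tp(I-R_J)\lambda>0$. Thus $A$ is pointed, and it suffices to prove \eqref{eq:dual} for $\cW=\cU$.

Let $Y$ be the Gram matrix of $\{y_k\}_{k\in J}$, and let $y$ be their sum. Consider all $Y'\succeq Y$ with $Y'\ones=Y\ones$ and
\begin{equation}
Y'_{ij}\ge-\rho_{ij}\mu_i\mu_j\quad\forall i\ne j,\qquad \mu_k=\sqrt{Y'_{kk}}. \label{eq:angles}
\end{equation}
This set is closed and contains $Y$. It is bounded, because $\|y\|^2=\ones\tp Y'\ones\ge\mu\tp(I-R_J)\mu$ bounds $\tr Y'=\|\mu\|^2$. Choose a member $Y'$ of maximal trace.

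Suppose that \eqref{eq:angles} is strict for a pair $i,j$. Add a small $\epsilon>0$ to $Y'_{ii}$ and $Y'_{jj}$, and subtract it from $Y'_{ij}$ and $Y'_{ji}$. This adds a positive semidefinite matrix with zero row sums. It preserves the other inequalities in \eqref{eq:angles}, since no $\mu_k$ decreases and $R$ has nonnegative entries. The trace increases, which is a contradiction.

Hence equality holds throughout \eqref{eq:angles}. Let $y'_k$ be given by Lemma~\ref{lem:gram}. Since $\mu_k\ge\|y_k\|>0$, the vectors $a_k=y'_k/\mu_k$ are defined, and their Gram matrix is $I-R_J$. With $u\in\cU$ as in \eqref{eq:aep}, we get $\sum_ky_k\cdot w_k\le\sum_ky'_k\cdot w_k=y\cdot u\le\sigma_\cU(y)$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\cU_1,\dots,\cU_M\subseteq\cU$ be nonempty. For admissible $R$, the following are equivalent.
\begin{enumerate}
\item The sets $\{\cU_k\}$ have the $R$-AEP.
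\item For every system \eqref{eq:model} and every $\cS$, if each $h_k$ is a CBF for $(\cS,\cU_k)$ and $A(x)$ is $R$-bounded on $\cA$, then the CBFs are jointly feasible.
\end{enumerate}
If $R$ is not admissible and $\bigcap_k\cU_k$ contains two distinct points, then statement 2 is false.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:aep} shows that 1 implies 2. For the other two claims, we find a set $J$, unit vectors $a_k$ with $|a_i\cdot a_j|\le\rho_{ij}$ for $i\ne j$, points $w_k\in\cU_k$, and real numbers $t_k$ such that
\begin{equation}
\textstyle\sum_{k\in J}t_k\,a_k\cdot(w_k-u)>0\quad\forall u\in\cU. \label{eq:conflict}
\end{equation}
Given these, put $A_k=-t_ka_k\tp$ and $b_k=A_kw_k$ for $k\in J$, and $(A_k,b_k)=(0,0)$ otherwise. Then $A$ is $R$-bounded, and by \eqref{eq:conflict} the sum of the inequalities fails on all of $\cU$. Lemma~\ref{lem:realize} then refutes statement 2.

Suppose that the $R$-AEP fails for some $J,a_k,w_k$. Then $(a_k\cdot w_k)_{k\in J}$ lies outside the compact convex set $\{(a_k\cdot u)_{k\in J}\mid u\in\cU\}$, and a separating vector $t$ gives \eqref{eq:conflict}.

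Suppose instead that $R$ is not admissible, and let $w\ne w'$ lie in $\bigcap_k\cU_k$. Some $R_J$ with $|J|\le m+1$ has largest eigenvalue $\varrho\ge1$. By the Perron--Frobenius theorem, it has a corresponding eigenvector $t\ge0$. The matrix $I-R_J/\varrho$ is positive semidefinite of rank at most $m$. It is therefore the Gram matrix of unit vectors $a_k\in\reals^m$, and $\sum_kt_ka_k=0$. Choose $i$ with $t_i>0$, and apply an orthogonal transformation to the $a_k$ so that $a_i\cdot(w'-w)>0$. With $w_i=w'$ and $w_k=w$ for $k\ne i$, the sum in \eqref{eq:conflict} equals $t_ia_i\cdot(w'-w)>0$.
\end{proof}

If $R=0$, $M\ge m$, and all $\cU_k$ equal $\cU'$, then the $R$-AEP is the QEP. Thus the QEP cannot be weakened in \cite[Thm.~2]{bp}. For balls, the $R$-AEP has a closed form.

\begin{example}\label{ex:balls}
Let $R$ be admissible. Let $\bar r=\min_{\|y\|=1}\sigma_\cU(y)$, the radius of the largest ball about $0$ in $\cU$. The sets $\cU_k=\{u\mid\|u\|\le r_k\}$, with $0\le r_k\le\bar r$, have the $R$-AEP if and only if
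\begin{equation}
r_J\tp(I-R_J)^{-1}r_J\le\bar r^{\,2}\quad\text{whenever }1\le|J|\le m, \label{eq:balls}
\end{equation}
where $r_J=(r_k)_{k\in J}$. Indeed, the least-norm solution $p$ of \eqref{eq:aep} has $\|p\|^2=t\tp(I-R_J)^{-1}t$, where $t_k=a_k\cdot w_k\in[-r_k,r_k]$. The matrix $(I-R_J)^{-1}=\sum_{j\ge0}R_J^j$ has nonnegative entries, so $\|p\|$ is largest for $w_k=r_ka_k$. This proves sufficiency. If this largest value exceeds $\bar r$, transform the $a_k$ and $w_k$ orthogonally so that $y=p/\|p\|$ has $\sigma_\cU(y)=\bar r$. Every solution of \eqref{eq:aep} then has $y\cdot u=\|p\|>\bar r$, which proves necessity. For equal radii and equal $\rho_{ij}$, this example is a form of the spherical Jung theorem \cite{dekster}.
\end{example}

\subsection{When Only the Active CBFs are Bounded}\label{sec:qp}

Opposite walls of a safe set can have antiparallel gradients, so that $\chi=\infty$, even though their CBFs are never active together. Following \cite{bp}, we handle this with the variable decay rates of \cite{zeng}. Let $\mathcal{I}(x)=\{k\mid h_k(x)=0\}$, and for a nominal input $u_{\mathrm{nom}}$ consider
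\begin{equation}
\begin{aligned}
\min_{u\in\cU,\ \delta_k\ge1}\ &\textstyle\|u-u_{\mathrm{nom}}(x)\|^2+\sum_k\delta_k\\
\text{s.t.}\ \ &\dot h_k(x,u)\le\delta_k\alpha_k(-h_k(x)),\quad k\in[M].
\end{aligned}\label{eq:qp}
\end{equation}

\begin{proposition}\label{prop:qp}
At each $x\in\cA$, replace $(A_k,b_k)$ by $(0,0)$ for $k\notin\mathcal{I}(x)$. Suppose that the resulting inequalities satisfy the hypotheses of Lemma~\ref{lem:main} with $\cV_c\subseteq\cU$, or those of Lemma~\ref{lem:aep}. Then \eqref{eq:qp} is feasible on $\cA$.

Suppose also that $\cA=\bigcap_k\cH_k$ is compact, and that at each $x\in\cA$ some vector $\xi$ has $\nabla h_k(x)\xi<0$ for all $k\in\mathcal{I}(x)$. Then $\cA$ is a viability domain.
\end{proposition}
\begin{proof}
Either lemma gives $u\in\cU$ with $\dot h_k(x,u)\le0$ for all $k\in\mathcal{I}(x)$. For the other indices $\alpha_k(-h_k(x))>0$, so large $\delta_k$ satisfy the remaining constraints.

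For $\epsilon>0$, the direction $f(x)+g(x)u+\epsilon\xi$ strictly decreases every active $h_k$, so it lies in the contingent cone of $\cA$ at $x$. This cone is closed, so it contains $f(x)+g(x)u$. The viability theorem \cite[Ch.~3]{aubin} states that a compact set is viable for an upper semicontinuous differential inclusion with nonempty compact convex values if the inclusion meets the contingent cone at each point of the set. Apply it to $\dot x\in f(x)+g(x)\cU$. Filippov's selection lemma supplies a measurable input.
\end{proof}

\section{Application to Orientation Control}

We consider a variant of the problem in \cite[Sec.~IV]{bp}, with equal cone angles and a Euclidean rate limit. A spherically symmetric body carries an instrument along the unit vector $\hat a$. In inertial coordinates,
\[
\dot{\hat a}=\omega\times\hat a,\qquad\dot\omega=u,\qquad\|u\|\le u_{\max}.
\]
Such inputs also respect a body-fixed bound of $u_{\max}$ on each axis. We require $\|\omega\|\le\omega_{\max}$ and $\kappa_i=\hat b_i\cdot\hat a-\cos\theta\le0$ for two fixed unit vectors $\hat b_1,\hat b_2$, where $0<\theta<\pi/2$. The angle $\psi$ between $\hat b_1$ and $\hat b_2$ satisfies $0<\psi<2\theta$, so the keep-out cones overlap. Define
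\begin{gather*}
\varrho=\max\Big\{0,\frac{\cos^2\theta-\cos\psi}{\sin^2\theta}\Big\},\qquad r=u_{\max}\sqrt{\frac{1-\varrho}{2}},\\
\beta=r\sin\theta-\omega_{\max}^2 .
\end{gather*}
Then $\varrho<1$, because $\cos\psi>\cos2\theta$. Assume that $0<\omega_{\max}^2\le2\beta\cos\theta$, which holds for all small $\omega_{\max}>0$. Let $h_1,h_2$ be as in \eqref{eq:brake}, and let $h_3=\|\omega\|^2-\omega_{\max}^2$. The set $\cA=\cH_1\cap\cH_2\cap\cH_3$ is compact and safe. We verify the hypotheses of Proposition~\ref{prop:qp}, whose tangency argument applies in local coordinates on the sphere.

First, we check the individual conditions. Put $n_i=\hat a\times\hat b_i$. On $\cA$, we have $\dot\kappa_i=n_i\cdot\omega$ and $\ddot\kappa_i\le n_i\cdot u+\omega_{\max}^2$. If $h_i=0$, then $0\le-\kappa_i\le\omega_{\max}^2/(2\beta)\le\cos\theta$. Hence $0\le\hat b_i\cdot\hat a\le\cos\theta$ and $\|n_i\|\ge\sin\theta$. The input $-rn_i/\|n_i\|$ then gives $\ddot\kappa_i\le-\beta$, so $\dot h_i\le0$. The input $u=0$ gives $\dot h_3=0$. Thus balls of radii $(r,r,0)$ serve as the design sets.

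Second, we bound the interference. For $i=1,2$, the input gradient is $A_i=\max\{0,\dot\kappa_i\}n_i\tp/\beta$, while $A_3=2\omega\tp$, so $A_i\cdot A_3\ge0$. If $h_1=h_2=0$, then
\begin{align*}
n_1\cdot n_2&=\cos\psi-(\hat b_1\cdot\hat a)(\hat b_2\cdot\hat a)\\
&\ge-\varrho\sin^2\theta\ge-\varrho\|n_1\|\|n_2\|.
\end{align*}
The active rows are therefore $R$-bounded, with $\rho_{12}=\rho_{21}=\varrho$ and all other entries zero. This $R$ is admissible. The largest left side in \eqref{eq:balls} is $2r^2/(1-\varrho)=u_{\max}^2$, so the $R$-AEP holds.

Finally, let $\zeta$ be the sum of $-n_i/\|n_i\|$ over the active $i\in\{1,2\}$. Since $\varrho<1$, we have $n_i\cdot\zeta<0$ for these $i$. For large $L$, the direction $\xi=(\zeta\times\hat a,-L\omega)$ strictly decreases all active $h_k$.

It follows that \eqref{eq:qp} is feasible on $\cA$ and that $\cA$ is a viability domain. For example, $\theta=45^\circ$ and $\psi=75^\circ$ give $\varrho\approx0.48$ and $r\approx0.51\,u_{\max}$. The solution in \cite{bp} locates the infeasible states numerically and excludes two further cones. Here no search is needed, and $\cA$ contains every safe pointing direction at rest.

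\section{Conclusion}

Separately designed CBFs with a bounded interference factor are jointly feasible in a compact convex control set, once a design set with the QEP is reduced as in Theorem~\ref{thm:main}. For origin-symmetric control sets, the reduction is division by the bound, and this is optimal in the worst case with two or more inputs. Under admissible pairwise bounds, the angular extension property describes exactly which design sets suffice. We have not addressed the regularity of the resulting QP controller, or how to choose the best design sets among those with this property. Both are natural topics for future work.

\end{document}
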